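# When Can an Optimal Preconditioner Be Found by Convex Programming? A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study the minimization of the spectral condition number of $X^TAX$ over a prescribed set of preconditioners $X$. We identify a property of the closed cone $\mathcal M$ of multiples of the matrices $XX^T$: between the harmonic and the arithmetic mean of any two members there lies a member. For block diagonal preconditioners with blocks chosen independently from a fixed $\mathcal M$, this property decides tractability. If it holds, the problem is a convex program, which is solvable in polynomial time when $\mathcal M$ is semialgebraic over the rationals. If it fails, nonglobal local minimizers occur, and the optimal value is NP-hard to approximate within some constant factor.

We then determine which sparsity patterns have the property. A triangular pattern has it exactly when it has no *mixed vertex*, an obstruction on at most five indices. The optimal incomplete Cholesky factor or factorized approximate inverse is then given by one semidefinite program. This covers every zero-fill pattern in a red-black ordering. In contrast, the problem is NP-hard on every efficiently constructible sequence of bounded-degree patterns with polynomially many mixed vertices. When $X$ must be positive definite, only block diagonal patterns have the property.

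**Key words:** condition number, optimal preconditioner, hidden convexity, semidefinite programming, matrix means, NP-hardness

**AMS subject classification:** 90C22, 90C25, 90C60, 65F08, 65F35

## 1 Introduction

Following Lu and Pong [16], we look for the best member of an infinite set of preconditioners. Given a positive definite matrix $A$ and a set $\Omega$ of square matrices, not all singular, the problem is

$$\inf\{\kappa(X^TAX):\ X\in\Omega,\ \det X\neq0\}, \tag{1}$$

where $\kappa$ is the spectral condition number. When $\Omega$ consists of the triangular matrices with a given sparsity pattern, (1) asks for the best factorized sparse approximate inverse. Since $\kappa(X^{-1}AX^{-T})=\kappa(X^TA^{-1}X)$, it also covers the best incomplete Cholesky factor. See [2] for a survey of both kinds of preconditioners.

Problem (1) is nonconvex, and it has been solved one structure at a time. Greenbaum and Rodrigue [10] used convex optimization for preconditioners that depend linearly on their parameters. Lu and Pong [16] solved (1) for convex sets of nonnegative diagonal matrices and gave a relaxation for positive definite $X$. Faster algorithms for diagonal preconditioners and for nonnegative combinations of given matrices appear in [12, 17]. Recently, Doğan, Ergür and Tsigaridas [7] proved geodesic convexity when $\Omega$ is an algebraic group closed under adjoints (see also [15]). For sparse triangular factors one usually optimizes a substitute for $\kappa$, as in [13, 14]; see [5] for recent work. These results leave open what the solvable cases have in common and whether there are others.

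In this paper we answer both questions. The objective of (1) depends only on $K=XX^T$ up to a positive factor. Let $\mathcal M$ be the closure, within the positive definite matrices, of the set of positive multiples of these $K$. We say that $\mathcal M$ has the *mean property* if for all $K_0,K_1\in\mathcal M$ there is a $K\in\mathcal M$ with

$$\Big(\frac{K_0^{-1}+K_1^{-1}}2\Big)^{-1}\preceq K\preceq\frac{K_0+K_1}2. \tag{2}$$

To let the dimension grow, we consider block diagonal preconditioners with any number of blocks from $\mathcal M$. Under (2) the problem is a convex program, and it is solvable in polynomial time for each fixed $\mathcal M$ that is semialgebraic over the rationals. Our main result is the converse. Whenever (2) fails, the problem has nonglobal local minimizers for some $A$ and is NP-hard to approximate within a constant factor. The converse needs no regularity of $\Omega$.

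The criterion also yields new solvable cases. The smoother, the interpolation and the coarse matrix of an additive two-level hierarchical basis preconditioner can be optimized jointly by one convex program. From this we obtain the complete list of triangular patterns with the mean property, and a semidefinite program (SDP) for each of them. For patterns of bounded degree with many obstructions, we prove hardness without assuming any block structure. Finally, for the positive definite preconditioners of [16], only block diagonal patterns have the property.

Some ingredients are borrowed. Turning a gap in a nonconvex set into a Boolean variable is the idea behind the hardness theorem of Bodirsky, Jonsson and von Oertzen [4], whose setting permits arbitrary linear constraints. Here the only input is $A$, and the work lies in encoding all constraints in one condition number. The change of variables in Section 5 is the principal pivot transform [18], and averaging in these variables is the hybrid addition of Duffin and Trapp [8]. Two extreme cases of our list of patterns rest on known factorization properties of chordal [20] and homogeneous chordal [19] patterns.

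Section 2 fixes notation and collects standard facts. Section 3 treats sets with the mean property, and Section 4 treats sets without it. Section 5 classifies sparsity patterns, and Section 6 concludes.

## 2 Notations and preliminaries

We write $\mathcal S^n$ and $\mathcal S^n_{++}$ for the symmetric and the positive definite $n\times n$ matrices, and $\preceq$ for the semidefinite order. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $e_j$ is the $j$th coordinate vector, and $e$ is the vector of ones. We use $\mathrm{diag}$ for diagonal and block diagonal matrices. For $A,K\in\mathcal S^n_{++}$, put

$$\kappa_A(K)=\lambda_{\max}(AK)\,\lambda_{\max}(A^{-1}K^{-1}),\qquad \rho_A(K)=\max\{\lambda_{\max}(AK),\lambda_{\max}(A^{-1}K^{-1})\}.$$

Then $\kappa(X^TAX)=\kappa_A(XX^T)$, and $\rho_A(K)\le s$ if and only if $K\preceq sA^{-1}$ and $K^{-1}\preceq sA$. Moreover $\kappa_A(K)\le\rho_A(K)^2$. Equality holds for exactly one positive multiple of $K$, which depends continuously on $K$.

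A *family* is a nonempty, relatively closed set $\mathcal M\subseteq\mathcal S^b_{++}$ that is invariant under multiplication by positive numbers. We set

$$\mathcal M^m=\{\mathrm{diag}(K_1,\dots,K_m):K_i\in\mathcal M\},\qquad \kappa^*(A,\mathcal M)=\min_{K\in\mathcal M}\kappa_A(K)=\min_{K\in\mathcal M}\rho_A(K)^2.$$

The minima exist because $\rho_A$ has compact sublevel sets. If $\mathcal M$ is obtained from $\Omega$ as in Section 1, then $\kappa^*(A,\mathcal M)$ is the value of (1). The family $\mathcal M^m$ corresponds to the preconditioners $\mathrm{diag}(t_1X_1,\dots,t_mX_m)$ with $t_i>0$ and $X_i\in\Omega$.

The following facts are standard (see [3]).

**Proposition 2.1** *Let $K$ and $Q$ be positive definite. The following statements hold.*

*i) $\begin{bmatrix}Y&Z\\Z^T&Q\end{bmatrix}\succeq0$ if and only if $Y\succeq ZQ^{-1}Z^T$. Hence $(Z,Q)\mapsto ZQ^{-1}Z^T$ is convex with respect to $\preceq$.*

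*ii) Inversion reverses $\preceq$ and the square root preserves it. The geometric mean of two positive definite matrices lies between their harmonic and arithmetic means.*

*iii) $K=XX^T$ for a unique upper triangular $X$ with positive diagonal, and $X$ depends smoothly on $K$. The same holds for $K=X^TX$.*

*iv) $\lambda_{\max}(\Phi K)$ is monotone and subadditive in $\Phi\succeq0$. Also, $\lambda_{\max}(FQ^{-1}F^TK)\le s$ if and only if $F^TKF\preceq sQ$.*

Complexity statements refer to rational input in the Turing model. A set is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities with rational coefficients. An *$\epsilon$-optimal solution* is a feasible point whose value is within $\epsilon$ of the optimum. The next two facts can be found in [11, Section 4.3] and [1], respectively.

**Proposition 2.2** *The following statements hold.*

*i) Let a compact convex set be given by a polynomial-time membership test and two concentric rational balls, one inside it and one containing it. Then an $\epsilon$-optimal solution for a linear objective can be found in time polynomial in the input size and $\log(1/\epsilon)$.*

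*ii) Projections of semialgebraic sets are semialgebraic. For a fixed semialgebraic set $\mathcal Z$ and a rational $y$, one can decide in polynomial time whether $(x,y)\in\mathcal Z$ for some $x$, and if so compute such an $x$ with real algebraic entries.*

## 3 Minimizing condition number under the mean property

In this section we show that the mean property turns the problem into a convex program. The idea is to bound $K$ and $K^{-1}$ by separate variables. For a family $\mathcal M\subseteq\mathcal S^b_{++}$, define

$$\mathcal E(\mathcal M)=\{(U,V)\in\mathcal S^b\times\mathcal S^b:\ K\preceq U,\ K^{-1}\preceq V\ \text{ for some }K\in\mathcal M\}.$$

Given $A\in\mathcal S^{mb}_{++}$, consider

$$\begin{array}{ll}\min\limits_{s,U_i,V_i}&s\\ \text{s.t.}&\mathrm{diag}(U_1,\dots,U_m)\preceq sA^{-1},\quad \mathrm{diag}(V_1,\dots,V_m)\preceq A,\\ &(U_i,V_i)\in\mathcal E(\mathcal M),\quad i=1,\dots,m.\end{array} \tag{3}$$

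**Theorem 3.1** *For any family $\mathcal M$, the following statements hold:*

*i) the optimal value of (3) is $\kappa^*(A,\mathcal M^m)$;*

*ii) $\mathcal E(\mathcal M)$ is closed, and it is convex if and only if $\mathcal M$ has the mean property;*

*iii) if $\mathcal M$ has the mean property, every local minimizer of $\kappa_A$ on $\mathcal M^m$ is global.*

**Proof.** We have $\kappa_A(K)\le s$ if and only if some positive multiple of $K$ satisfies $K\preceq sA^{-1}$ and $K^{-1}\preceq A$. This gives (i).

If a sequence in $\mathcal E(\mathcal M)$ converges, the corresponding matrices $K$ and their inverses are bounded. A subsequence of them therefore converges in $\mathcal M$, so $\mathcal E(\mathcal M)$ is closed. Condition (2) says that the midpoint of $(K_0,K_0^{-1})$ and $(K_1,K_1^{-1})$ lies in $\mathcal E(\mathcal M)$. This set is invariant under increasing $U$ and $V$, so the mean property is equivalent to its midpoint convexity. A closed midpoint convex set is convex, and (ii) follows.

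The mean property passes to $\mathcal M^m$ block by block. Suppose that $K_0,K_1\in\mathcal M^m$ have values $s_0>s_1$, and scale them so that $A^{-1}\preceq K_j\preceq s_jA^{-1}$. By (ii), for each $t\in(0,1)$ there is a $K_t\in\mathcal M^m$ with

$$\big((1-t)K_0^{-1}+tK_1^{-1}\big)^{-1}\preceq K_t\preceq(1-t)K_0+tK_1.$$

Then $\kappa_A(K_t)\le(1-t)s_0+ts_1<s_0$, and $K_t\to K_0$ as $t\to0$. Thus $K_0$ is not a local minimizer. ∎

**Theorem 3.2** *Fix a semialgebraic family $\mathcal M$ with the mean property. Given $m$, $A$ and $\epsilon>0$, an $\epsilon$-optimal minimizer of $\kappa_A$ on $\mathcal M^m$ can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*

**Proof.** Fix an integer $c$ with $((c-1)I,(c-1)I)\in\mathcal E(\mathcal M)$. Scale $A$ so that $A\succeq(c+1)I$, put $\bar s=(c+1)\mathrm{tr}(A)+1$, and add the constraint $s\le\bar s+1$ to (3). The feasible region is closed and convex, and it contains the unit ball centered at $s=\bar s$, $U_i=V_i=cI$. On this region, $0\preceq U_i,V_i\preceq(\bar s+1)I$ and $s\ge1$.

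Membership is decidable in polynomial time by Proposition 2.2 (ii), so Proposition 2.2 (i) yields an $\epsilon$-optimal solution of (3). We recover $K_i$ from $(U_i,V_i)$ by Proposition 2.2 (ii). ∎

**Remark.** The known solvable cases correspond to different choices of $K$ in (2).

- For a convex cone $\mathcal M$, as in [10, 12], take the arithmetic mean.
- If the inverses of the members form a convex cone, take the harmonic mean.
- For a convex set of nonnegative diagonal $X$, as in [16], take $((K_0^{1/2}+K_1^{1/2})/2)^2$.
- For geodesically convex families, such as Kronecker products and the others that arise in [7], take the geometric mean.

A fifth mean appears in Section 5.

## 4 Hardness without the mean property

In this section $\mathcal M\subseteq\mathcal S^b_{++}$ is a fixed family without the mean property. We first express satisfiability by a system of matrix inequalities, and then encode the whole system in one matrix $A$.

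By Theorem 3.1 (ii), $\mathcal E(\mathcal M)$ is closed and nonconvex. Hence some segment meets it only at its two endpoints. The middle half of this segment has positive distance from $\mathcal E(\mathcal M)$. We increase both endpoints slightly, in the order $\preceq$, to make them rational. This gives rational $U,V\in\mathcal S^b_{++}$ and $\Delta,\Gamma\in\mathcal S^b$, matrices $K^+,K^-\in\mathcal M$, and $\eta>0$ such that

$$K^\pm\preceq U\pm\Delta,\qquad (K^\pm)^{-1}\preceq V\pm\Gamma, \tag{4}$$

$$(U+t\Delta+\eta I,\ V+t\Gamma+\eta I)\notin\mathcal E(\mathcal M)\qquad\text{for }|t|\le1/2. \tag{5}$$

Put $\Delta_\pm=(I\pm\Delta)/2$ and $\Gamma_\pm=(I\pm\Gamma)/2$. Then $\Delta=\Delta_+^2-\Delta_-^2$ and $\Delta_+^2+\Delta_-^2\succeq I/2$, and likewise for $\Gamma$. We also fix $K_*\in\mathcal M$ with $e_1^TK_*e_1=1$. All these data depend only on $\mathcal M$.

### 4.1 A system of inequalities

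Consider a 3-CNF formula in $p$ Boolean variables, with three distinct variables in each clause. Deciding its satisfiability is NP-complete [9]. Let $N\ge2$ be an integer to be chosen later. The unknowns of our system are $K_i\in\mathcal M$ and $x_i,x_i',y_i,y_i'\in\Re^b$ for $i=1,\dots,p$, together with $z\in\Re^b$. The constraints are

$$K_i+\Delta_-\mathrm{diag}(x_i)\Delta_-+\Delta_+\mathrm{diag}(y_i)\Delta_++N^{-2}\mathrm{diag}(z)\preceq U, \tag{6}$$

$$K_i^{-1}-\Gamma_+\mathrm{diag}(x_i')\Gamma_+-\Gamma_-\mathrm{diag}(y_i')\Gamma_--N^{-2}\mathrm{diag}(z)\preceq V, \tag{7}$$

$$\xi+\zeta\le0,\qquad-\xi-\zeta\le0,\qquad z_j\le0,\qquad-z_j\le0, \tag{8}$$

$$-\ell_1-\ell_2-\ell_3\le1. \tag{9}$$

Constraints (6)–(8) are imposed for all $i$ and $j$, all entries $\xi$ of $(x_i,x_i')$ and all entries $\zeta$ of $(y_i,y_i')$. There is one constraint (9) for each clause. In it, the $i$th Boolean variable is represented by $x_{i1}$ and its negation by $y_{i1}$. To produce local minimizers we will also use the optional constraint

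$$-\theta^2x_{11}-z_1\le0, \tag{10}$$

where $\theta\in(0,1)$ is rational.

A *$\gamma$-solution* is a point that satisfies every constraint after $\gamma I$ is added to its right-hand side. For $t\in\{-1,1\}^p$, the *standard point* of $t$ is given by

$$K_i=K^{\pm}\ \text{ if }t_i=\pm1,\qquad x_i=x_i'=t_ie,\qquad y_i=y_i'=-t_ie,\qquad z=0.$$

By (4) it satisfies (6)–(8). It also satisfies (9) when $t$ is a satisfying assignment, with $1$ meaning true.

**Lemma 4.1** *There is a $\gamma_0>0$, depending only on $\mathcal M$, such that every $\gamma_0$-solution of (6)–(9) has $|x_{i1}|>1/2$ for all $i$, and the signs of the $x_{i1}$ satisfy the formula.*

**Proof.** Take a $\gamma$-solution and put $t=x_{i1}$. By (8), the entries of $y_i,y_i'$ are within $\gamma$ of $-t$, the entries of $x_i,x_i'$ are within $2\gamma$ of $t$, and $|z_j|\le\gamma$. Hence (6) gives

$$K_i\preceq U+t\Delta+2\gamma\big(1+\|\Delta_+\|^2+\|\Delta_-\|^2\big)I,$$

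and (7) gives the same bound for $K_i^{-1}$ with $V,\Gamma$ in place of $U,\Delta$. For small $\gamma$, (5) forces $|t|>1/2$.

If the signs falsify a clause, each of its three variables $\ell$ is less than $-1/2+\gamma$. Then (9) gives $3/2-3\gamma\le1+\gamma$, which is false for $\gamma<1/8$. ∎

### 4.2 Encoding the system in one matrix

From now on $\xi$ ranges over all scalar unknowns. Every constraint $c$ has one of the two forms

$$[K_i]+\sum_\xi\xi f_{c\xi}f_{c\xi}^T\preceq R_c\quad(\textit{upper}),\qquad [K_i^{-1}]-\sum_\xi\xi f_{c\xi}f_{c\xi}^T\preceq R_c\quad(\textit{lower}). \tag{11}$$

Here $R_c\succeq0$, and bracketed terms are present only in (6) and (7). In those two constraints the $f_{c\xi}$ are rational vectors, and in the others they are rational numbers. Their signs are at our disposal. For $\xi=z_j$ we take $f_{c\xi}=e_j/N$ in (6) and $f_{c\xi}=-e_j/N$ in (7).

Put $\hat R_c=R_c+N^2\sum_\xi f_{c\xi}f_{c\xi}^T$. There is an integer $\Lambda\ge1$, depending only on $\mathcal M$, such that

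$$\tfrac12N^2I\preceq\hat R_c\preceq\Lambda N^2I\qquad\text{for all }c. \tag{12}$$

We take $\Lambda$ large enough that it also bounds the norms of $K^\pm$, $(K^\pm)^{-1}$, $2K_*$ and $2K_*^{-1}$.

Let $r$ be the smallest power of $4$ that is at least the number of constraints. The normalized columns of a Hadamard matrix of order $r$ are orthonormal vectors with rational entries $\pm r^{-1/2}$. Assign one of them, $h_c$, to each constraint. For each $i$, constraints (6) and (7) receive the same vector, and otherwise the assigned vectors are distinct. Also choose a rational $q\in\Re^b$ so close to $K_*e_1$ that

$$e_1^Tq=1,\qquad q^TK_*^{-1}q\le1+N^{-4}.$$

Our preconditioner $K\in\mathcal M^m$ has the $p$ blocks $K_i$, and $r$ further blocks $K_{\xi,1},\dots,K_{\xi,r}$ for each scalar unknown $\xi$. Let $n=mb$. Let $E_i\in\Re^{n\times b}$ and $E_\xi\in\Re^{n\times rb}$ consist of the columns of the identity that belong to these blocks. Define

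$$F_c=[E_i]+N\sum_\xi E_\xi(h_c\otimes a_c)f_{c\xi}^T,$$

where $a_c=e_1$ if $c$ is upper and $a_c=q$ if $c$ is lower. For $K\in\mathcal M^m$, put

$$\alpha_\xi=\frac1r\sum_{l=1}^re_1^TK_{\xi,l}e_1,\qquad\beta_\xi=\frac1r\sum_{l=1}^rq^TK_{\xi,l}^{-1}q.$$

For any $Y\succ0$ we have $e_1^TYe_1+q^TY^{-1}q\ge2e_1^Tq$, and so $\alpha_\xi+\beta_\xi\ge2$. Because $K$ is block diagonal, for upper and lower $c$, respectively,

$$F_c^TKF_c=[K_i]+N^2\sum_\xi\alpha_\xi f_{c\xi}f_{c\xi}^T,\qquad F_c^TK^{-1}F_c=[K_i^{-1}]+N^2\sum_\xi\beta_\xi f_{c\xi}f_{c\xi}^T. \tag{13}$$

The *point encoded by $K$* consists of the blocks $K_i$ and the values $\xi=N^2(\alpha_\xi-1)$.

If $c$ is upper and $c'$ is lower, then

$$F_c^TF_{c'}=[E_i^TE_{i'}]+N^2(h_c^Th_{c'})\sum_\xi f_{c\xi}f_{c'\xi}^T=0.$$

Indeed, both terms vanish unless $c$ and $c'$ are (6) and (7) for the same $i$. In that case their only common scalar unknowns are the $z_j$, and the two terms are $I$ and $-I$. Consequently the positive semidefinite matrices

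$$\Phi=\sum_{c\ \rm upper}F_c\hat R_c^{-1}F_c^T,\qquad\Psi=\sum_{c\ \rm lower}F_c\hat R_c^{-1}F_c^T$$

satisfy $\Phi\Psi=0$. We put $\tau=\Lambda N^4$ and

$$A=(I+\tau\Phi)(I+\tau\Psi)^{-1}.$$

Diagonalizing $\Phi$ and $\Psi$ simultaneously, we see that $A\in\mathcal S^n_{++}$ and

$$\tau\Phi\preceq A\preceq\tau\Phi+I,\qquad\tau\Psi\preceq A^{-1}\preceq\tau\Psi+I. \tag{14}$$

**Lemma 4.2** *The following statements hold, with or without constraint (10):*

*i) if $\gamma>0$, $K\in\mathcal M^m$ and $\rho_A(K)\le\tau(1+\gamma N^{-2})$, then $K$ encodes a $\Lambda\gamma$-solution;*

*ii) if a standard point is a $\gamma$-solution with $\gamma\ge N^{-2}$, then it is encoded by some $K\in\mathcal M^m$ with $\rho_A(K)\le\tau(1+7\gamma N^{-2})$.*

**Proof.** Under the assumption of (i), relation (14) shows that $\lambda_{\max}(\Phi K)$ and $\lambda_{\max}(\Psi K^{-1})$ are at most $1+\gamma N^{-2}$. By Proposition 2.1 (iv) and (12), each matrix in (13) is bounded above by

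$$(1+\gamma N^{-2})\hat R_c\preceq\hat R_c+\Lambda\gamma I.$$

We have $N^2\alpha_\xi=N^2+\xi$ and $N^2\beta_\xi\ge N^2-\xi$. Substituting these into (13) and subtracting $N^2\sum_\xi f_{c\xi}f_{c\xi}^T$ gives (11) with $\Lambda\gamma I$ added on the right. This proves (i).

For (ii), take the $K_i$ of the standard point and set $K_{\xi,l}=(1+\xi N^{-2})K_*$ for all $l$. The resulting $K$ encodes the standard point, and $\|K\|,\|K^{-1}\|\le\Lambda$. Since $|\xi|\le1$,

$$\beta_\xi\le\frac{1+N^{-4}}{1+\xi N^{-2}}\le1-\xi N^{-2}+4N^{-4}.$$

By (11) and (12), each matrix in (13) is therefore bounded above by

$$\hat R_c+\gamma I+4N^{-4}\hat R_c\preceq(1+6\gamma N^{-2})\hat R_c.$$

Distinct upper constraints share no block $K_i$ and have orthogonal vectors $h_c$. As $K_{\xi,l}$ does not depend on $l$, they satisfy $F_c^TKF_{c'}=0$. Similarly $F_c^TK^{-1}F_{c'}=0$ for distinct lower constraints.

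Now apply Proposition 2.1 (iv), with $F$ the concatenation of the $F_c$ of one type and $Q$ the block diagonal matrix of the corresponding $\hat R_c$. It shows that $\lambda_{\max}(\Phi K)$ and $\lambda_{\max}(\Psi K^{-1})$ are at most $1+6\gamma N^{-2}$. Hence (14) gives $\rho_A(K)\le\tau(1+6\gamma N^{-2})+\Lambda$. Finally, $\Lambda=\tau N^{-4}\le\tau\gamma N^{-2}$. ∎

### 4.3 The dichotomy

We can now prove the main result.

**Theorem 4.3** *Let $\mathcal M$ be any family without the mean property. The following statements hold.*

*i) There are rational constants $1\le\sigma_1<\sigma_2$ and $\omega$, and a polynomial-time map from 3-CNF formulas to pairs $(m,A)$ with $\omega^{-1}I\preceq A\preceq\omega I$, such that $\kappa^*(A,\mathcal M^m)\le\sigma_1^2$ if the formula is satisfiable and $\kappa^*(A,\mathcal M^m)>\sigma_2^2$ otherwise. In particular, it is NP-hard to approximate $\kappa^*(A,\mathcal M^m)$ within some constant factor greater than one.*

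*ii) For some $m$ and $A$, the function $\kappa_A$ has a local minimizer on $\mathcal M^m$ that is not global.*

**Proof.** For (i), use the system (6)–(9) and fix $N$ with $8\Lambda N^{-2}\le\gamma_0$. Then $N$, $q$ and $\tau$ are constants, and $A$ is a rational matrix computable in polynomial time. The matrices $F_c$ have bounded norms and mutually orthogonal ranges. Thus $\|\Phi\|$ and $\|\Psi\|$ are bounded, and (14) provides $\omega$. Put

$$\sigma_1=\tau(1+7N^{-4}),\qquad\sigma_2=\tau(1+8N^{-4}).$$

If the formula is satisfiable, Lemma 4.2 (ii) with $\gamma=N^{-2}$ gives a $K$ with $\rho_A(K)\le\sigma_1$. Conversely, if $\rho_A(K)\le\sigma_2$, then $K$ encodes a $\gamma_0$-solution by Lemma 4.2 (i), and the formula is satisfiable by Lemma 4.1.

For (ii), take $p=1$, use no clauses, and add (10). Choose first $\theta$ and then $N$ so that

$$7\Lambda\theta^2\le\gamma_0,\qquad28\Lambda N^{-2}\le\theta^2.$$

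Consider the compact set $\mathcal K=\{K\in\mathcal M^m:\rho_A(K)\le\tau(1+7\theta^2N^{-2})\}$. The encoded value $x_{11}$ is continuous in $K$, and $|x_{11}|>1/2$ on $\mathcal K$ by Lemmas 4.1 and 4.2 (i). The standard point of $t=-1$ is a $\theta^2$-solution. Hence the part of $\mathcal K$ where $x_{11}<0$ is nonempty and compact.

Let $\bar K$ minimize $\rho_A$ on this part. Then $\bar K$ is a local minimizer of $\rho_A$ on $\mathcal M^m$. Comparing it with its multiples shows that $\rho_A(\bar K)^2=\kappa_A(\bar K)$. By the continuity of the optimal scaling, $\bar K$ is also a local minimizer of $\kappa_A$.

Suppose that $\bar K$ is global. The standard point of $t=1$ is an exact solution, so $\rho_A(\bar K)\le\tau(1+7N^{-4})$. Thus $\bar K$ encodes a $7\Lambda N^{-2}$-solution. Now (8) and (10) give $\theta^2/2<-\theta^2x_{11}\le14\Lambda N^{-2}$, contrary to the choice of $N$. ∎

Combining Theorems 3.1, 3.2 and 4.3, we obtain the dichotomy.

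**Corollary 4.4** *For any family $\mathcal M$, the following are equivalent:*

*i) $\mathcal M$ has the mean property;*

*ii) $\mathcal E(\mathcal M)$ is convex;*

*iii) for all $m$ and $A$, every local minimizer of $\kappa_A$ on $\mathcal M^m$ is global.*

*If $\mathcal M$ is semialgebraic and $\mathrm P\ne\mathrm{NP}$, they are also equivalent to:*

*iv) for every fixed $\epsilon>0$, the value $\kappa^*(A,\mathcal M^m)$ can be approximated within the factor $1+\epsilon$ in polynomial time.*

**Remark.** For semialgebraic $\Omega$, the mean property is a first-order statement over the reals. One can therefore decide by quantifier elimination [1] on which side of the dichotomy $\Omega$ lies.

## 5 Finding optimal sparse preconditioners

In this section we make the criterion explicit for sparsity patterns. The size of the pattern is now part of the input.

### 5.1 Two-level preconditioners

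Let $n=n_1+n_2$. For $P\in\mathcal S^{n_1}_{++}$, $W\in\Re^{n_1\times n_2}$ and $Q\in\mathcal S^{n_2}_{++}$, put

$$K(P,W,Q)=\begin{bmatrix}I&W\\0&I\end{bmatrix}\begin{bmatrix}P&0\\0&Q^{-1}\end{bmatrix}\begin{bmatrix}I&W\\0&I\end{bmatrix}^T.$$

This map is a homeomorphism onto $\mathcal S^n_{++}$. With $B_1=\begin{bmatrix}W\\I\end{bmatrix}$ and $B_2=\begin{bmatrix}I\\-W^T\end{bmatrix}$, we have

$$K=\mathrm{diag}(P,0)+B_1Q^{-1}B_1^T,\qquad K^{-1}=\mathrm{diag}(0,Q)+B_2P^{-1}B_2^T. \tag{15}$$

Thus $K$ is the additive two-level preconditioner with smoother $P$ on the fine points, interpolation $B_1$ and coarse matrix $Q$.

**Theorem 5.1** *Let $\mathcal P\subseteq\mathcal S^{n_1}$ and $\mathcal Q\subseteq\mathcal S^{n_2}$ be closed convex cones that contain positive definite matrices, and let $\mathcal W\subseteq\Re^{n_1\times n_2}$ be nonempty, closed and convex. The matrices $K(P,W,Q)$ with $0\prec P\in\mathcal P$, $W\in\mathcal W$ and $0\prec Q\in\mathcal Q$ form a family with the mean property. Minimizing $\kappa_A$ over it is equivalent to the convex program*

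$$\begin{array}{ll}\min\limits_{s,P,W,Q}&s\\ \text{s.t.}&\begin{bmatrix}sA^{-1}-\mathrm{diag}(P,0)&B_1\\B_1^T&Q\end{bmatrix}\succeq0,\quad\begin{bmatrix}A-\mathrm{diag}(0,Q)&B_2\\B_2^T&P\end{bmatrix}\succeq0,\\ &P\in\mathcal P,\quad W\in\mathcal W,\quad Q\in\mathcal Q.\end{array} \tag{16}$$

**Proof.** The set is relatively closed, and $tK(P,W,Q)=K(tP,W,Q/t)$, so it is a family. By (15) and Proposition 2.1 (i), both $K$ and $K^{-1}$ are convex functions of $(P,W,Q)$. Averaging the parameters of $K_0$ and $K_1$ therefore gives a matrix satisfying (2).

Since $B_1$ and $B_2$ have full column rank, the constraints of (16) force $Q\succ0$ and $P\succ0$. By Proposition 2.1 (i), they then say exactly that $K\preceq sA^{-1}$ and $K^{-1}\preceq A$. ∎

### 5.2 Triangular patterns

A *triangular pattern* $G$ is a set of arcs $i\to j$ with $1\le i<j\le n$. For such an arc we call $i$ a *parent* of $j$, and $j$ a *child* of $i$. Adjacency, neighbors, cliques, degrees and distances refer to the underlying undirected graph. A matrix $X$ *has pattern $G$* if $X_{ij}=0$ unless $i=j$ or $i\to j$. By Proposition 2.1 (iii),

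$$\mathcal M_G=\{XX^T:\ X\text{ is nonsingular and has pattern }G\}$$

is a family. Lower triangular patterns are covered by reversing the order of the indices.

We call a vertex *mixed* if it satisfies both of the following conditions:

**M.1** It has two nonadjacent parents.

**M.2** It has two nonadjacent neighbors, at least one of which is a child.

**Theorem 5.2** *The family $\mathcal M_G$ has the mean property if and only if $G$ has no mixed vertex. In that case, let $J_2$ be the set of vertices satisfying M.1, let $J_1$ be its complement, and list $J_1$ first. Then problem (1) over the matrices with pattern $G$ is equivalent to the SDP (16) in which $\mathcal P,\mathcal W,\mathcal Q$ are the subspaces defined by*

$$\begin{bmatrix}P&W\\W^T&Q\end{bmatrix}_{ij}=0\qquad\text{for all nonadjacent }i\ne j. \tag{17}$$

*For such patterns, an $\epsilon$-optimal solution can be found in time polynomial in the size of $(G,A)$ and $\log(1/\epsilon)$.*

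**Proof.** We first suppose that $G$ has no mixed vertex. Let $k\in J_2$. Since M.2 fails at $k$, the children of $k$ form a clique, and

$$i\to k\ \text{ and }\ k\to j\quad\Longrightarrow\quad i\to j. \tag{18}$$

In particular, every child of $k$ lies in $J_2$. Listing $J_1$ first, with the original order inside each set, thus preserves triangularity. For $k\in J_1$, the parents of $k$ lie in $J_1$ and form a clique.

Let $X=\begin{bmatrix}X_1&X_{12}\\0&X_2\end{bmatrix}$ be any upper triangular matrix with positive diagonal, and put $Z=X_2^{-1}$. Then $XX^T=K(P,W,Q)$ with

$$P=X_1X_1^T,\qquad W=X_{12}Z,\qquad Q=Z^TZ.$$

By (18), the $J_2\times J_2$ matrices that obey the pattern form an algebra, which is therefore closed under inversion. Also by (18), right multiplication by this algebra preserves the pattern of the $J_1\times J_2$ block. Hence $X$ has pattern $G$ if and only if $X_1$, $W$ and $Z$ obey the pattern.

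If $X_1$ obeys the pattern, each of its columns is supported on a clique, so $P$ satisfies (17). Conversely, suppose that $P$ satisfies (17). The last column of $X_1$ is a multiple of the last column of $P$. It therefore obeys the pattern and is supported on a clique. Subtracting its outer product from $P$ preserves (17), and induction shows that $X_1$ obeys the pattern.

The same argument applies to the rows of $Z$, starting from the first, because a vertex of $J_2$ and its children form a clique. Thus $Z$ obeys the pattern if and only if $Q$ satisfies (17). We conclude that $\mathcal M_G$ is the family of Theorem 5.1 defined by (17).

For the running time, scale $A$ so that $A\succeq2I$, put $\bar s=2\,\mathrm{tr}(A)+1$, and add the constraint $s\le\bar s+1$. Within distance $1/10$ of $(s,P,W,Q)=(\bar s,I,0,I)$ we have $\|K\|,\|K^{-1}\|\le2$, so this ball is feasible. On the feasible region, $\|K\|,\|K^{-1}\|\le\bar s+1$. By (15) this bounds $\|P\|$ and $\|Q\|$ by $\bar s+1$, and the norm of $W=K_{12}Q$ by $(\bar s+1)^2$. Proposition 2.2 (i) now applies, and $X$ is recovered by factoring $P$ and $Q$.

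We next suppose that a vertex $k$ is mixed and that $\mathcal M_G$ has the mean property. Let $u$ and $v$ be the indicator vectors of the parents and of the children of $k$, and let $w=u+v$. The matrix $L=ue_k^T+e_kv^T$ has pattern $G$. With $H=L+L^T$, we have

$$LL^T=uu^T+\|v\|^2e_ke_k^T,\qquad H^2=ww^T+\|w\|^2e_ke_k^T.$$

The two matrices $(I\pm tL)(I\pm tL)^T$ belong to $\mathcal M_G$. Their arithmetic mean is $I+t^2LL^T$, and their harmonic mean is $I+t^2(LL^T-H^2)+O(t^3)$. Let $I+t^2Y_t\in\mathcal M_G$ lie between these means. As $t\to0$, the matrices $Y_t$ are bounded and have a limit point $Y$ with

$$0\preceq LL^T-Y\preceq H^2. \tag{19}$$

By Proposition 2.1 (iii), $I+t^2Y_t=(I+D_t)(I+D_t)^T$, where $D_t=O(t^2)$ has pattern $G$. For nonadjacent $i\ne j$, it follows that $t^2(Y_t)_{ij}=(D_tD_t^T)_{ij}=O(t^4)$. Hence $Y_{ij}=0$ for all such pairs.

After row and column $k$ are deleted, the upper bound in (19) has rank one. So there is a number $\mu$ with $u_iu_j-Y_{ij}=\mu w_iw_j$ for all $i,j\ne k$. The pair in M.1 gives $\mu=1$, while the pair in M.2 gives $\mu=0$. This is a contradiction. ∎

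Theorems 4.3 and 5.2 together give the following classification.

**Corollary 5.3** *Let $\mathcal C$ be a class of triangular patterns closed under disjoint unions. If no member has a mixed vertex, problem (1) over the patterns in $\mathcal C$ is an SDP that can be solved to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. Otherwise its value is NP-hard to approximate within some constant factor.*

For patterns of bounded degree, disjoint unions are not needed.

**Theorem 5.4** *Let $G_1,G_2,\dots$ be triangular patterns whose degrees are bounded by a constant $d$. Suppose that $G_j$ has at least $j$ mixed vertices and can be constructed in time polynomial in $j$. Then, given $G_j$ and $A$, it is NP-hard to approximate $\kappa^*(A,\mathcal M_{G_j})$ within some constant factor.*

**Proof.** A mixed vertex and the neighbors that witness M.1 and M.2 induce a pattern on at most five vertices, in which that vertex is still mixed. There are finitely many such small patterns. Given a formula, apply Theorem 4.3 (i) to each of them, and let $\bar m$ be the largest number of blocks obtained.

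Take $j$ to be a sufficiently large constant multiple of $\bar m$. By the pigeonhole principle and a greedy choice, $G_j$ contains $\bar m$ disjoint, mutually nonadjacent induced copies of one small pattern. Let $m,A,\sigma_1,\sigma_2$ be the data for that pattern, and let $J$ be the vertex set of $m$ of the copies. Let $\partial J$ be the set of vertices outside $J$ that have a neighbor in $J$. Since $|\partial J|\le5dm$, we can choose distinct partners $v'\notin J\cup\partial J$ for all $v\in\partial J$, with $v'$ at distance at least $5$ from $v$.

Define a block diagonal matrix $A'$ as follows. It equals $A$ on $J$. On each pair $\{v,v'\}$ it equals $\sigma_1ff^T+\sigma_1^{-1}gg^T$, where $f=(e_v+e_{v'})/\sqrt2$ and $g=(e_v-e_{v'})/\sqrt2$. It is the identity on the remaining vertices. If the formula is satisfiable, extending a solution on $J$ by the identity gives $\rho_{A'}\le\sigma_1$.

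Conversely, suppose that $K=XX^T$, where $X$ has pattern $G_j$, and that $\rho_{A'}(K)\le\sigma_1(1+\delta)$ with $\delta\le1$. Then $\|X\|$ and $\|X^{-1}\|$ are $O(1)$, where here and below the constants depend only on $d$. For each pair we have $f^TKf\le1+\delta$ and $g^TK^{-1}g\le1+\delta$. The entries of $K$ vanish between vertices at distance greater than $2$. Hence $g^TKg=f^TKf$, and

$$\|X^Tg-X^{-1}g\|^2=g^TKg+g^TK^{-1}g-2\le2\delta.$$

It follows that $(K-I)g=O(\sqrt\delta)$. The vectors $(K-I)e_v$ and $(K-I)e_{v'}$ have disjoint supports. Therefore $(K-I)e_v=O(\sqrt\delta)$, and so $X^Te_v-X^{-1}e_v=O(\sqrt\delta)$.

The vector $X^Te_v$ is supported on indices $\ge v$, and $X^{-1}e_v$ on indices $\le v$. Thus $X^Te_v=X_{vv}e_v+O(\sqrt\delta)$ and $X^{-1}e_v=X_{vv}^{-1}e_v+O(\sqrt\delta)$. Multiplying the second relation by $X_{vv}X$ gives $Xe_v=X_{vv}e_v+O(\sqrt\delta)$.

Every entry of $X$ that links $J$ with its complement lies in the row or column of some $v\in\partial J$, and is therefore $O(\sqrt\delta)$. Each row and column contains at most $d$ such entries, so deleting them changes $X$ by $O(\sqrt\delta)$ in norm. The $J\times J$ block $X_J$ consequently satisfies $\rho_A(X_JX_J^T)\le\sigma_1+O(\sqrt\delta)$. For a small constant $\delta$ this is at most $\sigma_2$, and the formula is satisfiable. ∎

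**Remark.** In a red-black ordering of a bipartite graph, no vertex has both a parent and a child. The optimal zero-fill factor is thus given by (16), with $P$ and $Q$ diagonal, whether or not the graph is chordal. In the lexicographic ordering of the five-point grid, every interior vertex is mixed, and Theorem 5.4 applies. So the ordering alone can move the problem across the dichotomy.

### 5.3 Positive definite preconditioners

We finally return to the setting of [16], where $X$ itself is positive definite. For an undirected graph $G$ on $\{1,\dots,n\}$, consider the family

$$\mathcal N_G=\{X^2:\ X\in\mathcal S^n_{++},\ X_{ij}=0\text{ for all nonadjacent }i\ne j\}.$$

**Theorem 5.5** *The family $\mathcal N_G$ has the mean property if and only if $G$ is a disjoint union of cliques. For every other $G$, it is NP-hard to approximate $\kappa^*(A,\mathcal N_G^m)$ within some constant factor.*

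**Proof.** For a disjoint union of cliques, $\mathcal N_G$ is the convex cone of block diagonal positive definite matrices, which has the mean property. Any other graph has an induced path, say on the vertices $1,2,3$ with $1$ and $3$ nonadjacent. For $v\in\Re^3$ and $s\ge0$, put

$$X_0=\begin{bmatrix}2&1&0\\1&2&1\\0&1&2\end{bmatrix},\qquad\phi_v(s)=\big((X_0^2+svv^T)^{1/2}\big)_{13}.$$

The matrix $K(s)=\mathrm{diag}(X_0^2+svv^T,I)$ belongs to $\mathcal N_G$ if and only if $\phi_v(s)=0$.

We claim that $\phi_{e_2}(1)>0$. Let $D=(X_0^2+e_2e_2^T)^{1/2}-X_0$, which is positive semidefinite by Proposition 2.1 (ii). The vector $e_1-e_3$ is an eigenvector of both terms with eigenvalue $2$. Hence $D_{11}=D_{33}=D_{13}=\phi_{e_2}(1)$, and this number is nonnegative. If it were zero, we would have $D=D_{22}e_2e_2^T$. The $(1,2)$ entry of the identity $X_0D+DX_0+D^2=e_2e_2^T$ would then give $D=0$, which contradicts that identity. This proves the claim.

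By continuity, $\phi_v(1)>0$ for $v=(\delta,1,-\delta)^T$ with small $\delta>0$. On the other hand, $\phi_v(0)=0$, and $\phi_v(s)/\sqrt s\to-\delta^2/\|v\|<0$ as $s\to\infty$. So $\phi_v$ has zeros $s_0<1<s_1$ with no zero between them.

By the Sherman–Morrison formula, the harmonic mean of $K(s_0)$ and $K(s_1)$ is $K(s')$ for some $s'\in(s_0,s_1)$. Their arithmetic mean is $K((s_0+s_1)/2)$. The two means differ by a matrix of rank one, so every matrix between them is $K(s)$ for some $s\in(s_0,s_1)$. None of these lies in $\mathcal N_G$. Thus the mean property fails, and Theorem 4.3 completes the proof. ∎

## 6 Concluding remarks

In this paper we characterized the families of blocks for which optimal block diagonal preconditioning is a convex problem: they are those that contain a matrix between the harmonic and arithmetic means of any two members. Every other family leads to nonglobal local minimizers and to NP-hardness. We made the criterion explicit for triangular and for positive definite sparsity patterns, and obtained an exact SDP for every triangular pattern that satisfies it.

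The hardness results have two limitations. The inapproximability factor depends on the family and is close to one, and the hard matrices $A$ are not required to share the sparsity pattern of the preconditioner. We also leave open the complexity of large triangular patterns with only a few mixed vertices. For nontriangular, nonsymmetric patterns, Corollary 4.4 applies and its criterion is decidable, but we have no combinatorial description of it. The convexity results of Drton and Yu [6] may be a starting point.
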